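# Harmonizing SAA and DRO over Long Horizons: The Exponential Value of a Known Mean

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker who plans over $T$ periods may hold far fewer than $T$ observations of the uncertainty, together with some moment information. We determine when this is enough. We consider multi-stage programs with a compact convex decision set in $\mathbb R^n$, Lipschitz costs that are jointly convex in decisions and noise, and bounded iid noise in $\mathbb R^m$. Errors are measured against the gap $W$ between the optimal value and the value of mean–variance distributionally robust optimization (DRO), whose variance bound is at least four times the true variance.

If the mean is known, then $\widetilde O(mn/\alpha^2)$ observations *in total* yield, with high probability, a complete policy with regret at most $\alpha W+\delta$. The hidden factor depends on the range of the noise relative to the variance bound. It is polylogarithmic in $T$, $1/\delta$, the Lipschitz constant and the diameter. The policy construction is not computationally efficient. For the first-stage decision, $\widetilde O(n/\alpha^2)$ observations suffice, which is optimal up to logarithms. That decision combines a recentered sample average approximation (SAA) solution with the DRO solution, using an explicit weight $C/\sqrt N$. Conversely, under any convex information set that leaves the mean undetermined, every method needs $\Omega(T)$ observations in the worst case merely to match the DRO value.

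## 1. Introduction

Production, inventory and storage plans extend over many periods, and the distribution of their random inputs is seldom known. SAA replaces it with the empirical distribution of historical *data*. When the same sample represents every period, its error is repeated in every period. A small error in the estimated demand rate can then become a large error in cumulative demand.

Decision-makers may also have *partial distributional information*. For example, the errors of an unbiased forecast have mean zero, and the mean of a large scenario set is known before that set is reduced. Moment-based DRO uses such information directly (Scarf 1958, Delage and Ye 2010). It needs no sample, but the gap between its value and the true optimal value does not shrink as data accumulate.

Jin et al. (2025) combine the two approaches in *harmonizing optimization* (HO), which gives weight $1-\lambda$ to the SAA objective and weight $\lambda=C/\sqrt N$ to the DRO objective. Tsang and Shehadeh (2025) study a similar model. Jin et al. argue that moment information lets a few scenarios do the work of many, and they ask how $C$ depends on the problem. This raises a quantitative question: how many observations can moment information save?

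We show that over a long horizon the saving can be exponential. Two difficulties stand in the way.

(i) Standard stability bounds add an error at every stage, scaled by the sensitivity of the cost-to-go function. This sensitivity can itself grow with the horizon.

(ii) With far fewer observations than stages, the data must be reused. The estimated cost-to-go functions then depend on the sample over which they are averaged. A uniform bound over all convex functions would remove this dependence, but it requires a sample size exponential in the dimension.

We overcome both difficulties for programs with jointly convex Lipschitz costs, a compact convex decision set, and iid noise whose mean is known and whose variance and tails are bounded as in Assumption 2. No mixing or stability condition is imposed on the system. Our contributions are as follows.

(i) **A complete policy from polylogarithmically many observations.** From $N$ observations in total, we construct a policy and an upper bound on its true cost. For bounded noise, its regret is at most a fraction $\widetilde O(\sqrt{mn/N})$ of the DRO gap, plus a tolerance that enters only logarithmically (Theorem 2). This is our main result. It is statistical, and the construction uses exhaustive search.

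(ii) **An explicit weight for HO.** After the sample is shifted to the known mean, the HO objective is a valid upper bound, up to the tolerance, for an explicit $C$. The resulting first-stage decision has regret at most a fraction $\widetilde O(\sqrt{n/N})$ of the gap (Theorem 1). This rate is optimal up to logarithms (Proposition 2).

(iii) **The information that is needed.** For distributions on a ball, a convex information set permits these sample sizes if and only if it determines the mean. Otherwise every method needs $\Omega(T)$ observations on a one-dimensional problem (Theorem 3).

(iv) **Scenario reduction.** The first-stage guarantee holds for a random, recentered subset of a scenario set. Its size is independent of the original number of scenarios and logarithmic in the horizon (Corollary 1).

Our results differ from the closest earlier work in three respects.

*First*, they count individual observations. The horizon-free guarantees of Xie et al. (2024) and Qin et al. (2026) for inventory policies, and of Li et al. (2021) for finite Markov decision processes, count trajectories, each of which contains $T$ observations. Cheung and Simchi-Levi (2019) give sample sizes polynomial in $T$ for capacitated inventory control, and Han et al. (2026) pool stationary demand observations across periods. Shapiro and Cheng (2021) use a central limit theorem to argue that the relative error of stationary SAA is insensitive to the discount factor. Theorem 3 shows that no analogous statement holds uniformly over our finite-horizon class unless the mean is known.

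*Second*, they are polynomial in the dimensions. Zhang and Sun (2022) prove policy guarantees for multi-stage Wasserstein DRO with optional moment constraints. For sub-Gaussian noise, their bound requires a sample size of order $r^{-\max\{m,2\}}$ at radius $r$, and their conservatism bound is a sum over stages. Leclère (2026) also obtains additive stagewise errors, with exponents that depend on the dimension. For static problems, Gao (2023) obtains radii of order $1/\sqrt N$. Moment constraints are combined with Wasserstein balls by Gao and Kleywegt (2017) and in arXiv:2612.46033.

*Third*, they handle data reuse at the $1/\sqrt N$ rate. Our calibration procedure (Proposition 1) builds on multiplicative updates against violated tests (Hardt and Rothblum 2010, Dwork et al. 2021). For exponentially many arbitrary adaptive queries, Bassily et al. (2016) give a sample size cubic in the inverse accuracy. Our queries come from a known rule, which allows a quadratic dependence and a variance-sensitive error.

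Several ingredients are borrowed. Shifting a sample to a known mean is classical moment matching (Boyle et al. 1997, Høyland and Wallace 2001). Jin et al. (2025) interpolate between SAA and DRO solutions to tune $C$, and Meng et al. (2026) analyze a related interpolation. Our one-stage inequality is in the spirit of the convex infimum-convolution inequality of Maurey (1991). The calibration proof uses description-length penalties (Barron and Cover 1991) and a midpoint argument (Birgé and Massart 1993, Audibert 2007).

Section 2 describes the existing models. Section 3 presents our approach, its guarantees and the lower bounds. Section 4 treats scenario reduction, and Section 5 concludes. Appendix A collects notation, and Appendix B contains the proofs for Section 3.

## 2. Existing Models

A decision-maker first chooses $x_0\in\mathcal X$. In each stage $t\in[T]$, she observes $\xi_t\in\mathbb R^m$ and then chooses $x_t\in\mathcal X$. The vectors $\xi_1,\dots,\xi_T$ are iid with distribution $\mathbb P$. The problem is
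$$
V^*=\min_\pi\operatorname{cost}(\pi),\qquad 
\operatorname{cost}(\pi)=f_0(x_0)+\mathbb E\sum_{t=1}^T f_t(x_{t-1},x_t,\xi_t), \tag{1}
$$
where $\pi$ ranges over nonanticipative policies.

**Assumption 1.** The set $\mathcal X\subset\mathbb R^n$ is nonempty, convex and compact, with diameter $d_{\mathcal X}$. The function $f_0$ is convex and continuous. Each $f_t:\mathcal X\times\mathcal X\times\mathbb R^m\to\mathbb R$ is jointly convex and $L$-Lipschitz.

This covers linear recourse with random right-hand sides, such as multi-period lot sizing on a network, when the linking constraints are expressed by Lipschitz penalties. Known seasonal means and scales can be absorbed into $f_t$. Products of a decision and a random price are not covered.

The decision-maker knows the costs and has $N$ iid observations from $\mathbb P$, independent of $\xi_1,\dots,\xi_T$. She also has the following information.

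**Assumption 2.** For known $\mu\in\mathbb R^m$, $\rho>0$ and $R\ge\rho/2$,
$$
\mathbb E_{\mathbb P}\xi=\mu,\qquad \mathbb E_{\mathbb P}|\xi-\mu|^2\le\rho^2/4,\qquad \mathbb E_{\mathbb P}(|\xi-\mu|-R)_+^2\le R^2/N .
$$

The last condition holds for every $N$ if $|\xi-\mu|\le R$ almost surely. If $\mathbb E|\xi-\mu|^q\le s^q$ for some $q>2$, it holds whenever $R\ge sN^{1/q}$.

For a bounded, lower semicontinuous convex function $h$ on $\mathcal X$, define
$$
(\mathcal T_th)(x,\xi)=\min_{y\in\mathcal X}\{f_t(x,y,\xi)+h(y)\}.
$$
This function is jointly convex and $L$-Lipschitz. Under a noise distribution $\mathbb A$, the cost-to-go functions and the first-stage objective are
$$
V_T^{\mathbb A}=0,\qquad V_{t-1}^{\mathbb A}(x)=\mathbb E_{\mathbb A}(\mathcal T_tV_t^{\mathbb A})(x,\xi),\qquad F_{\mathbb A}=f_0+V_0^{\mathbb A}.
$$
We write $F=F_{\mathbb P}$, so that $V^*=\min F$. The SAA model minimizes $F_{\mathbb P_0}$, where $\mathbb P_0$ is the empirical distribution.

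The moment-based DRO model uses the ambiguity set
$$
\mathcal D=\{\mathbb A:\ \mathbb E_{\mathbb A}\xi=\mu,\ \mathbb E_{\mathbb A}|\xi-\mu|^2\le\rho^2\}
$$
in every stage:
$$
\overline V_T=0,\qquad \overline V_{t-1}(x)=\sup_{\mathbb A\in\mathcal D}\mathbb E_{\mathbb A}(\mathcal T_t\overline V_t)(x,\xi),\qquad \overline F=f_0+\overline V_0 .
$$
All these cost-to-go functions are convex and $L$-Lipschitz. Let $x_{\rm DRO}$ minimize $\overline F$, and let $V_{\rm DRO}=\overline F(x_{\rm DRO})$. Since $\mathbb P\in\mathcal D$, the *DRO gap*
$$
W=V_{\rm DRO}-V^*
$$
is nonnegative. By Jensen's inequality, $V^*$ is at least the value of the deterministic problem with $\xi_t\equiv\mu$. Hence $W$ can be bounded without data.

The stagewise counterpart of the model of Jin et al. (2025) is
$$
\min_{x\in\mathcal X}\ (1-\lambda)F_{\mathbb P_0}(x)+\lambda\overline F(x). \tag{HO}
$$
Their finite-sample analysis asks that $\mathbb P$ belong to $(1-\lambda)\mathbb P_0+\lambda\mathcal D$. This is impossible when $\mathbb P$ has no atoms and $\lambda<1$, so we compare costs directly.

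## 3. Multi-stage Harmonizing Optimization

### 3.1. Introduction of the Approach

We use the information twice. First, we replace a data-driven distribution $\mathbb Q$ by its translate $\mathbb Q^\circ$ with mean $\mu$. Second, we combine the plan for this distribution with the DRO plan.

For a distribution $\mathbb B$ with mean $\mu$ and a weight $\lambda\in(0,1]$, define
$$
U_t^{\mathbb B}(y)=\min\big\{(1-\lambda)V_t^{\mathbb B}(x)+\lambda\overline V_t(z):\ x,z\in\mathcal X,\ (1-\lambda)x+\lambda z=y\big\}. \tag{2}
$$
This function is bounded, convex and lower semicontinuous on $\mathcal X$. Let $x_{\mathbb B}$ minimize $F_{\mathbb B}$. The *harmonized policy* $\pi^{\mathbb B}$ chooses
$$
x_0=(1-\lambda)x_{\mathbb B}+\lambda x_{\rm DRO},\qquad 
x_t\in\arg\min_{y\in\mathcal X}\{f_t(x_{t-1},y,\xi_t)+U_t^{\mathbb B}(y)\}. \tag{3}
$$
Its predicted cost is
$$
\Gamma(\mathbb B)=(1-\lambda)\min F_{\mathbb B}+\lambda V_{\rm DRO}.
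$$

To see the role of the mean, suppose that the true noise could be written as $(1-\lambda)u+\lambda v$, with $u\sim\mathbb B$ and the distribution of $v$ in $\mathcal D$. Joint convexity would then give $\operatorname{cost}(\pi^{\mathbb B})\le\Gamma(\mathbb B)$ for every horizon. Such a decomposition requires $\mathbb B$ to have exactly the right mean.

It also requires $\mathbb B$ to be close to $\mathbb P$ in Wasserstein distance, which generally takes a sample exponential in $m$. We avoid this second requirement. Lemmas 2 and 3 show that it suffices to match the expectations of finitely many test functions built from the cost-to-go functions.

Fix a tolerance $\delta>0$ and a failure probability $\beta\in(0,1)$, and set
$$
J=\Big\lceil 8T\big(1+4LTd_{\mathcal X}/\delta\big)^{2n}\Big\rceil,\qquad \ell=\log(4J/\beta). \tag{4}
$$
Here $J$ bounds the number of tests. The horizon enters our weights only through $\ell$, which is logarithmic in $T$.

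### 3.2. Finite-sample Performance Guarantee for First-stage Decisions

Project each observation onto the ball of radius $R$ around $\mu$. Let $\widehat{\mathbb P}$ be the empirical distribution of the projected points, translated to have mean $\mu$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that*
$$
\lambda=\frac{C}{\sqrt N}\le1,\qquad C=300\,\frac R\rho\sqrt\ell .
$$
*With probability at least $1-\beta$, for all $x,z\in\mathcal X$,*
$$
F\big((1-\lambda)x+\lambda z\big)\le(1-\lambda)F_{\widehat{\mathbb P}}(x)+\lambda\overline F(z)+\delta, \tag{5}
$$
$$
F_{\widehat{\mathbb P}}\big((1-\lambda)x+\lambda z\big)\le(1-\lambda)F(x)+\lambda\overline F(z)+\delta. \tag{6}
$$
*On this event, the decision $\hat x=(1-\lambda)x_{\widehat{\mathbb P}}+\lambda x_{\rm DRO}$ satisfies*
$$
F(\hat x)\le\Gamma(\widehat{\mathbb P})+\delta\le V^*+2\lambda W+2\delta .
$$

Taking $x=z$ in (5) shows that the recentered HO objective bounds the true objective from above, up to $\delta$, at every decision. For bounded noise, the same $C$ works for all sample sizes with $\lambda\le1$. It has no explicit dependence on $m$.

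### 3.3. Finite-sample Performance Guarantee for Policies

The quantity $F(\hat x)$ assumes optimal decisions after the first stage. To control an implementable policy, we need tests built from the model's own cost-to-go functions. These tests depend on the model, and therefore on the data. The next result finds a model that passes its own tests, however they depend on it.

**Proposition 1.** *Let $\mathcal S$ be finite. Suppose that a known rule assigns to each distribution $\mathbb Q$ on $\mathcal S$ a list $\Phi(\mathbb Q)$ of at most $J$ functions $\mathcal S\to[0,1]$. For $\eta\in(0,1]$ and $\beta\in(0,1)$, set*
$$
\kappa=\frac{\eta^2}{20},\quad H=\log\frac{|\mathcal S|}{\kappa},\quad K=\Big\lceil\log_2\frac H\kappa\Big\rceil,\quad \ell'=\log\frac{4(2J+2)K}{\beta},\quad N_1=\Big\lceil\frac{8100K^2H\ell'}{\kappa}\Big\rceil .
$$
*There is a procedure that takes $KN_1$ iid observations from any distribution $\mathbb P'$ on $\mathcal S$ and returns $\widehat{\mathbb Q}$ such that, with probability at least $1-\beta$,*
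$$
|\mathbb P'\psi-\widehat{\mathbb Q}\psi|\le\eta\sqrt{\widehat{\mathbb Q}\psi^2}+\eta^2\qquad\text{for all }\psi\in\Phi(\widehat{\mathbb Q}). \tag{7}
$$

Correcting one violated test at a time, with a fresh batch for each correction, would give a sample bound of order $\eta^{-4}$. Our procedure uses each batch to select a whole sequence of corrections by penalized likelihood. Each batch halves the penalized likelihood improvement that remains available, so logarithmically many batches suffice.

**Theorem 2.** *There is a universal constant $C_0$ with the following property. Suppose that Assumptions 1 and 2 hold and that*
$$
\lambda=C_0\,\frac R\rho\sqrt{\frac{m\,\ell\,\log^5(2N)}{N}}\le1 .
$$
*From the $N$ observations and the known problem data, one can construct a finitely supported distribution $\mathbb B$ with mean $\mu$ such that, with probability at least $1-\beta$,*
$$
\operatorname{cost}(\pi^{\mathbb B})\le\Gamma(\mathbb B)+\delta\le V^*+2\lambda W+2\delta .
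$$

For bounded noise, a total of $\widetilde O\big((R/\rho)^2mn/\alpha^2\big)$ observations therefore reduces the regret to $\alpha W+2\delta$. The policy is Markov and does no further learning while it runs.

If $0<V^*$ and $V_{\rm DRO}\le\chi V^*$, the bound is at most $(1+2\lambda\chi)V^*+2\delta$. Thus, whenever the moment bound is within a constant factor of the optimum, a sample polylogarithmic in $T$ gives a small relative error.

### 3.4. Lower Bounds

A *method* is any rule, possibly randomized, that maps the $N$ observations to a nonanticipative policy. The policy may keep learning as it runs. An *information set* $\mathcal I$ is a set known to contain $\mathbb P$.

**Theorem 3.** *Let $\mathcal I$ be a convex set of distributions on the unit ball of $\mathbb R^m$. Suppose that two of its members have means differing by $\tau e$, where $\tau>0$ and $|e|=1$. For each $\mathbb P\in\mathcal I$, define $V_{\rm DRO}$ using the mean $\mu$ of $\mathbb P$ and $\rho=2$.*

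*For every $T$, there is a program satisfying Assumption 1 with $n=1$, $L=2$ and $d_{\mathcal X}=6T$, for which $0\le V^*\le V_{\rm DRO}\le2\sqrt T$ for all $\mathbb P\in\mathcal I$, and the following hold.*

*(a) For every $N\ge1$ and every method that knows $\mathcal I$ but not $\mu$, there is $\mathbb P\in\mathcal I$ under which the returned policy satisfies*
$$
\operatorname{cost}(\pi)\ge\frac{\tau T}{6\sqrt N}
$$
*with probability at least $1/4$.*

*(b) Even when $\mu$ is known, every minimizer $x$ of the unshifted model (HO) with $\lambda\le1/4$ satisfies*
$$
F(x)\ge T|e^\top(\bar\xi-\mu)|-4\sqrt T,
$$
*where $\bar\xi$ is the sample mean.*

By (a), reaching cost $V_{\rm DRO}+1$ with probability above $3/4$ throughout $\mathcal I$ requires $N\ge\tau^2T/324$. If instead all members of $\mathcal I$ have the same mean, Theorem 2 applies with $\rho=R=2$. This proves the dichotomy stated in the introduction.

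In this program, $V^*\ge\min_x\mathbb E|x-\sum_te^\top\xi_t|$. For fixed $\mathbb P$ with $e^\top\xi$ nondegenerate, this is of order $\sqrt T$, so the separation also concerns relative error. Part (b) shows that it is not enough to use the mean in the DRO term alone.

The rate of Theorem 1 cannot be improved beyond logarithmic factors.

**Proposition 2.** *For all $N\ge n\ge1$, there are a program satisfying Assumption 1 with $T=1$, $m=n$, $L=2$ and $d_{\mathcal X}=\sqrt n$, and a family of distributions satisfying Assumption 2 with $\mu=0$, $\rho=2$ and $R=1$, such that $W\le2$ throughout the family. For every method, some member of the family gives*
$$
F(x_0)-V^*\ge\frac1{64}\sqrt{\frac nN}
$$
*with probability at least $1/8$.*

## 4. Scenario Reduction

Suppose that each stage of (1) is described by the same $N$ equally likely scenarios, and let $V_N$ be the optimal value. Their mean $\mu$ is known exactly. Choose $\rho>0$ so that their variance is at most $\rho^2/4$, and choose $R\ge\rho/2$ so that all of them lie within distance $R$ of $\mu$.

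Draw $M$ scenarios with replacement and translate them to have mean $\mu$. Use this one reduced set in every stage. Let $V_M$ and $x_M$ be the resulting optimal value and first-stage decision.

**Corollary 1.** *Suppose that Assumption 1 holds and $\lambda=300(R/\rho)\sqrt{\ell/M}\le1/2$. With probability at least $1-\beta$,*
$$
|V_M-V_N|\le2\lambda(V_{\rm DRO}-V_N)+2\delta .
$$
*The same quantity bounds the suboptimality of $(1-\lambda)x_M+\lambda x_{\rm DRO}$ in the full model.*

*Proof.* Apply Theorem 1 with $\mathbb P$ equal to the full scenario distribution and with sample size $M$. This gives the claim about the decision. Minimizing the right-hand sides of (5) and (6) gives $(1-\lambda)(V_N-V_M)\le\lambda W+\delta$ and $V_M-V_N\le\lambda W+\delta$, where $W=V_{\rm DRO}-V_N$. ∎

Thus the mean, a variance bound and a radius are all that must be retained about the dropped scenarios. Without the translation, Theorem 3(b) gives a cost of order $T/\sqrt M$ for nondegenerate scenarios when $T\gg M$, although the optimal value is $O(\sqrt T)$.

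## 5. Conclusion

For jointly convex Lipschitz programs with bounded iid noise, knowing the mean changes the number of observations needed to close a fixed fraction of the DRO gap. Without it, the worst case is at least linear in the horizon. With it, a polylogarithmic number suffices for a complete policy, with polynomial dependence on the dimensions. A weight of order $1/\sqrt N$, up to logarithms, gives both a cost certificate and the optimal dependence on $N$.

Two questions remain open. Theorem 2 exceeds the lower bound by a factor $\sqrt m$, apart from logarithms, and we do not know whether policies require this factor. Its calibration step searches over exponentially many models, and we do not know an efficient replacement with the same rate. We have not optimized the numerical constants.

## Appendix A. Notations

We write $[T]=\{1,\dots,T\}$, $|\cdot|$ for the Euclidean norm, $\|Z\|=(\mathbb E|Z|^2)^{1/2}$, and $\mathbb Q\psi=\mathbb E_{\mathbb Q}\psi$. The notation $\widetilde O$ hides polylogarithmic factors. Minimizers in (3) are chosen measurably, which is possible because the objective is jointly lower semicontinuous and $\mathcal X$ is compact.

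We use three standard facts (Boucheron et al. 2013, Tsybakov 2009).

* **Bernstein's inequality.** If $Z_1,\dots,Z_N$ are iid and $|Z_i-\mathbb EZ_i|\le b$, then with probability at least $1-2e^{-u}$,
$$|\bar Z-\mathbb EZ_1|\le\sqrt{2u\,\mathbb EZ_1^2/N}+2bu/(3N).$$
* **Bounded differences.** If $\zeta_1,\dots,\zeta_N$ are iid and $|\zeta_i|\le R$, then $|\bar\zeta-\mathbb E\zeta_1|\le R(1+\sqrt{2u})/\sqrt N$ with probability at least $1-e^{-u}$.
* **Pinsker's inequality.** If $\mathrm{KL}(\mathbb A\|\mathbb B)\le1/(3N)$, then $\mathbb A^{\otimes N}$ and $\mathbb B^{\otimes N}$ are at total variation distance at most $\sqrt{1/6}<1/2$.

## Appendix B. Supplement to Section 3

In B.1–B.5, we translate the noise so that $\mu=0$, and set
$$
\mathcal B=\{\zeta:|\zeta|\le R\},\qquad \epsilon=\frac{\lambda\rho}{100R}.
$$
Since $\lambda\le1$ and $R\ge\rho/2$, we have $R\epsilon\le\rho/100$ and $\epsilon\le1/50$.

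### B.1. A One-stage Comparison

Two distributions $\mathbb A',\mathbb B'$ on $\mathcal B$ *agree on* a function $\psi:\mathcal B\to[0,1]$ if
$$
|\mathbb A'\psi-\mathbb B'\psi|\le\epsilon\sqrt{\min\{\mathbb A'\psi^2,\mathbb B'\psi^2\}}+\epsilon^2 .
$$

**Lemma 1.** *(a) Let $\eta=\epsilon/2$. If $|\mathbb A'\omega-\mathbb B'\omega|\le\eta\sqrt{\mathbb A'\omega^2}+\eta^2$ for both $\omega=\psi$ and $\omega=\psi^2$, then the two distributions agree on $\psi$.*

*(b) If they agree on $\psi_0(\zeta)=|\zeta|^2/R^2$, then their values of $\|\zeta\|$ differ by at most $R\epsilon$.*

*Proof.* (a) Put $a=\sqrt{\mathbb A'\psi^2}$ and $b=\sqrt{\mathbb B'\psi^2}$. Since $\psi^4\le\psi^2$, the hypothesis for $\psi^2$ gives $a(a-\eta)\le b^2+\eta^2$. Hence $a\le b+2\eta$. The hypothesis for $\psi$ now gives $|\mathbb A'\psi-\mathbb B'\psi|\le\eta\min\{a,b\}+3\eta^2$.

(b) Since $\psi_0^2\le\psi_0$, agreement gives $\mathbb B'\psi_0\le(\sqrt{\mathbb A'\psi_0}+\epsilon)^2$. The same holds with the roles reversed. ∎

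We next associate a test with each pair of convex Lipschitz functions $a,c$ on $\mathbb R^m$. Write $\bar c=\sup_{\mathbb A\in\mathcal D}\mathbb Ac$. The function
$$
\Theta(\nu,s)=\sup\{\mathbb Ec(v):\ \mathbb Ev=\nu,\ \mathbb E|v|^2\le s\}
$$
is finite and concave on $\{s\ge|\nu|^2\}$, and it is nondecreasing in $s$. Fix a supergradient $(g,\gamma)$ at the interior point $(0,\rho^2)$. Then $\gamma\ge0$. Since $c(v)\le\Theta(v,|v|^2)$,
$$
c(v)\le\bar c+g^\top v+\gamma(|v|^2-\rho^2)\qquad\text{for all }v. \tag{8}
$$
Define
$$
\phi(\zeta)=\sup_{s\in\mathbb R^m}\Big\{a(\zeta+s)-g^\top(\zeta+s)-\frac{2\gamma}{\lambda}|s|^2\Big\}. \tag{9}
$$
This is a supremum of convex functions of $\zeta$. If it is finite everywhere and nonconstant on $\mathcal B$, set
$$
\psi[a,c]=\frac{\phi-\min_{\mathcal B}\phi}{\max_{\mathcal B}\phi-\min_{\mathcal B}\phi}.
$$
Otherwise set $\psi[a,c]=0$. Adding a constant to $a$ does not change the test.

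Call a pair of random vectors $(\xi,\zeta)$ *admissible* if
$$
\mathbb E\xi=0,\qquad \|\xi\|\le0.6\rho,\qquad \zeta\in\mathcal B,\qquad \|\xi-\zeta\|\le6R\epsilon .
$$

**Lemma 2.** *Let $(\xi_A,\zeta_A)$ and $(\xi_B,\zeta_B)$ be admissible. Let $a,b,c$ be convex Lipschitz functions satisfying*
$$
a\big((1-\lambda)u+\lambda v\big)\le(1-\lambda)b(u)+\lambda c(v)\qquad\text{for all }u,v. \tag{10}
$$
*If the distributions of $\zeta_A$ and $\zeta_B$ agree on $\psi[a,c]$, then*
$$
\mathbb Ea(\xi_A)\le(1-\lambda)\mathbb Eb(\xi_B)+\lambda\bar c .
$$

*Proof.* *Step 1: an upper bound on $\phi$.* Given $\zeta,u,s$, put $v_0=u+(\zeta-u)/\lambda$ and $v=v_0+s/\lambda$. Then $\zeta+s=(1-\lambda)u+\lambda v$ and $|v|^2\le2|v_0|^2+2|s|^2/\lambda^2$. Substituting (10) and (8) into (9) gives
$$
\phi(\zeta)\le(1-\lambda)\big(b(u)-g^\top u\big)+\lambda\bar c+\lambda\gamma\Big(2\Big|u+\frac{\zeta-u}{\lambda}\Big|^2-\rho^2\Big). \tag{11}
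$$
In particular, $\phi$ is finite and hence continuous.

*Step 2: a small displacement covers the sampling error.* We construct $\zeta'$, jointly with $(\xi_B,\zeta_B)$, such that
$$
\mathbb E\phi(\zeta')\ge\mathbb E\phi(\zeta_A),\qquad \|\zeta'-\zeta_B\|\le4R\epsilon. \tag{12}
$$
If $\phi$ is constant on $\mathcal B$, take $\zeta'=\zeta_B$. Otherwise write $\psi=\psi[a,c]$, viewed as a convex function on $\mathbb R^m$. Choose $o,o'\in\mathcal B$ with $\psi(o)=0$ and $\psi(o')=1$, and put $q=\|\psi(\zeta_B)\|$. Agreement gives
$$
\mathbb E\psi(\zeta_A)\le\mathbb E\psi(\zeta_B)+2\epsilon\max\{q,\epsilon\}.
$$

If $q\ge\epsilon$, let $k=2\epsilon\psi(\zeta_B)/q$ and $\zeta'=\zeta_B+k(\zeta_B-o)$. Since $\zeta_B=(\zeta'+ko)/(1+k)$, convexity gives $\psi(\zeta')\ge(1+k)\psi(\zeta_B)$. Thus the expectation of $\psi$ increases by at least $2\epsilon q$. Also $\|\zeta'-\zeta_B\|\le2R\|k\|=4R\epsilon$.

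If $q<\epsilon$, let $\zeta'=o'$ on an independent event of probability $4\epsilon^2$, and let $\zeta'=\zeta_B$ otherwise. The expectation of $\psi$ increases by at least $4\epsilon^2(1-q)\ge2\epsilon^2$. Again $\|\zeta'-\zeta_B\|\le4R\epsilon$. This proves (12).

*Step 3: conclusion.* Use $\mathbb E\xi_A=0$ and take $s=\xi_A-\zeta_A$ in (9). Since $6R\epsilon=0.06\lambda\rho$,
$$
\mathbb Ea(\xi_A)\le\mathbb E\phi(\zeta_A)+2\lambda\gamma(0.06\rho)^2 .
$$
Moreover, $\|\zeta'-\xi_B\|\le10R\epsilon=0.1\lambda\rho$, so $\|\xi_B+(\zeta'-\xi_B)/\lambda\|\le0.7\rho$. Apply (12), and then (11) with $(\zeta,u)=(\zeta',\xi_B)$. Since $\mathbb E\xi_B=0$,
$$
\mathbb Ea(\xi_A)\le(1-\lambda)\mathbb Eb(\xi_B)+\lambda\bar c+\lambda\gamma\rho^2\big(2(0.7)^2+2(0.06)^2-1\big).
$$
The last term is nonpositive. ∎

### B.2. A Multi-stage Comparison

Let $\mathcal N\subset\mathcal X$ be a net of radius $r=\delta/(2LT)$ with $|\mathcal N|\le(1+2d_{\mathcal X}/r)^n$. For a sequence $h=(h_t)$ of bounded, lower semicontinuous convex functions, let $\Psi(h)$ consist of the tests
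$$
\psi\Big[(\mathcal T_th_t)\big((1-\lambda)x+\lambda z,\cdot\big),\ (\mathcal T_t\overline V_t)(z,\cdot)\Big],\qquad t\in[T],\ x,z\in\mathcal N .
$$
There are at most $T|\mathcal N|^2$ of them. By (4), two such families, two additional tests, and the squares of all these functions number at most $J$.

**Lemma 3.** *Let $(\xi_A,\zeta_A)$ and $(\xi_B,\zeta_B)$ be admissible, with $\xi_A\sim\mathbb A$ and $\xi_B\sim\mathbb B$. Suppose that the distributions of $\zeta_A$ and $\zeta_B$ agree either (a) on all of $\Psi(V^{\mathbb A})$, or (b) on all of $\Psi(U^{\mathbb B})$. Then, for all $x,z\in\mathcal X$,*
$$
F_{\mathbb A}\big((1-\lambda)x+\lambda z\big)\le(1-\lambda)F_{\mathbb B}(x)+\lambda\overline F(z)+\delta. \tag{13}
$$
*In case (b), the expected cost of $\pi^{\mathbb B}$ under $\mathbb A$ is also at most $\Gamma(\mathbb B)+\delta$.*

*Proof.* Suppose that agreement holds on $\Psi(h)$ and that $h_t\le U_t^{\mathbb B}+\theta$ for some $t$ and some constant $\theta$. We claim that
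$$
\mathbb E_{\mathbb A}(\mathcal T_th_t)(y,\xi)\le U_{t-1}^{\mathbb B}(y)+\theta+\delta/T\qquad\text{for all }y\in\mathcal X. \tag{14}
$$

Fix $x,z,u,v$, and put $y=(1-\lambda)x+\lambda z$. Let $x^+$ and $z^+$ attain the minima in $(\mathcal T_tV_t^{\mathbb B})(x,u)$ and $(\mathcal T_t\overline V_t)(z,v)$. Use $(1-\lambda)x^++\lambda z^+$ as the next decision from $y$. Joint convexity of $f_t$ and definition (2) give
$$
(\mathcal T_th_t)\big(y,(1-\lambda)u+\lambda v\big)-\theta\le(1-\lambda)(\mathcal T_tV_t^{\mathbb B})(x,u)+\lambda(\mathcal T_t\overline V_t)(z,v).
$$
This is (10). For $x,z\in\mathcal N$, Lemma 2 therefore yields
$$
\mathbb E_{\mathbb A}(\mathcal T_th_t)(y,\xi)\le(1-\lambda)V_{t-1}^{\mathbb B}(x)+\lambda\overline V_{t-1}(z)+\theta .
$$
Moving arbitrary $x,z$ to nearest net points changes each side by at most $Lr$. The inequality thus holds for all $x,z$ with an additional $2Lr=\delta/T$. Minimizing over the decompositions of $y$ proves (14).

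In case (a), take $h=V^{\mathbb A}$. Starting from $V_T^{\mathbb A}=U_T^{\mathbb B}=0$, backward induction with (14) gives $V_t^{\mathbb A}\le U_t^{\mathbb B}+(T-t)\delta/T$. At $t=0$, definition (2) and convexity of $f_0$ give (13).

In case (b), take $h=U^{\mathbb B}$ and $\theta=0$. Start from $x_0=(1-\lambda)x+\lambda z$ and choose later decisions as in (3). By (14),
$$
\mathbb E_{\mathbb A}\big[f_t(x_{t-1},x_t,\xi_t)+U_t^{\mathbb B}(x_t)\mid x_{t-1}\big]\le U_{t-1}^{\mathbb B}(x_{t-1})+\delta/T .
$$
Summing over $t$ bounds the expected total cost by $f_0(x_0)+U_0^{\mathbb B}(x_0)+\delta$, which is at most the right-hand side of (13). Since $F_{\mathbb A}(x_0)$ is the least cost of a policy starting at $x_0$, (13) follows. The choice $(x,z)=(x_{\mathbb B},x_{\rm DRO})$ gives the last claim. ∎

### B.3. Proof of Theorem 1

Here $\epsilon=3\sqrt{\ell/N}$. Let $\xi\sim\mathbb P$, let $\zeta$ be its projection onto $\mathcal B$, and let $\mathbb P'$ be the distribution of $\zeta$. Assumption 2 gives $\|\xi-\zeta\|\le R/\sqrt N$. Hence $(\xi,\zeta)$ is admissible and $|\mathbb E\zeta|\le R/\sqrt N$.

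Let $\mathbb P'_0$ be the empirical distribution of the projected observations, with mean $\bar\zeta$. The tests in
$$
\Psi(V^{\mathbb P})\cup\Psi(U^{\mathbb P})\cup\{\psi_0\}
$$
do not depend on the sample. Apply Bernstein's inequality with $u=\ell$ to these tests and their squares. Since $\epsilon/2\ge\sqrt{2\ell/N}$, Lemma 1(a) shows that $\mathbb P'$ and $\mathbb P'_0$ agree on all the tests, except with probability $2Je^{-\ell}=\beta/2$. Except with further probability $e^{-\ell}\le\beta/2$,
$$
|\bar\zeta|\le R(2+\sqrt{2\ell})/\sqrt N\le2R\epsilon .
$$

Condition on a sample for which both statements hold. Let $\hat\zeta\sim\mathbb P'_0$ and $\hat\xi=\hat\zeta-\bar\zeta$, so that $\hat\xi\sim\widehat{\mathbb P}$. By Lemma 1(b),
$$
\|\hat\xi\|\le\|\hat\zeta\|\le\rho/2+R\epsilon\le0.6\rho .
$$
Thus $(\hat\xi,\hat\zeta)$ is admissible. Lemma 3(a) with $(\mathbb A,\mathbb B)=(\mathbb P,\widehat{\mathbb P})$ gives (5). Lemma 3(b) with $(\mathbb A,\mathbb B)=(\widehat{\mathbb P},\mathbb P)$ gives (6).

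Inequality (5) implies $F(\hat x)\le\Gamma(\widehat{\mathbb P})+\delta$. Inequality (6) implies $\min F_{\widehat{\mathbb P}}\le V^*+\lambda W+\delta$. Therefore
$$
\Gamma(\widehat{\mathbb P})\le(1-\lambda)(V^*+\lambda W+\delta)+\lambda(V^*+W)\le V^*+2\lambda W+\delta. \tag{15}
$$
This completes the proof. ∎

### B.4. Proof of Proposition 1

Let $\mathbb U$ be uniform on $\mathcal S$, and let $\mathcal Q$ be the convex set of distributions satisfying $\mathbb Q\ge\kappa\mathbb U$. The log-ratio of any two members of $\mathcal Q$ is at most $H$ in absolute value, and $H>2$. Pad each list with zero functions so that it has exactly $J$ entries.

*Step 1: words of corrections.* Introduce $2J$ letters $(j,\pm)$, each acting on $\mathcal Q$. Given $\mathbb Q$, let $\psi$ be the $j$th entry of $\Phi(\mathbb Q)$. Put $q=\sqrt{\mathbb Q\psi^2}$ and $\theta=\eta/(2q+\eta)\le1$. The letter $(j,\pm)$ maps $\mathbb Q$ to the distribution
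$$
s\mapsto(1-\kappa)\frac{\mathbb Q(s)e^{\pm\theta\psi(s)}}{\mathbb Qe^{\pm\theta\psi}}+\kappa\mathbb U(s).
$$

A *word* is a string of letters and balanced brackets. The empty word acts as the identity. The concatenation $ww'$ applies $w$ and then $w'$. Brackets act by
$$
[w](\mathbb Q)=\tfrac12\big(\mathbb Q+w(\mathbb Q)\big).
$$
Every word maps $\mathcal Q$ into itself. Its length $|w|$ counts letters and brackets, so there are at most $(2J+2)^k$ words of length $k$.

For a price $p>0$, define
$$
G(\mathbb Q,w)=\mathbb P'\log\frac{w(\mathbb Q)}{\mathbb Q},\qquad \Delta_p(\mathbb Q)=\max_w\{G(\mathbb Q,w)-p|w|\}.
$$
The maximum is attained because $G\le H$. It lies in $[0,H]$ and is nonincreasing in $p$. Gains and lengths add under concatenation, so
$$
\Delta_p(w(\mathbb Q))\le\Delta_p(\mathbb Q)-\big(G(\mathbb Q,w)-p|w|\big). \tag{16}
$$

*Step 2: the procedure.* Set $p_i=\kappa(1+i/K)$ for $i=0,\dots,K$, and start from $\mathbb Q_0=\mathbb U$. In round $i\in[K]$, take a fresh batch of $N_1$ observations. Choose a word $\hat w$ that maximizes the batch average of
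$$
z_w=\log\frac{w(\mathbb Q_{i-1})}{\mathbb Q_{i-1}}
$$
minus $p_i|w|$. Only words of length at most $H/\kappa$ need be considered. Put $\mathbb Q_i=\hat w(\mathbb Q_{i-1})$. The output is $\widehat{\mathbb Q}=\mathbb Q_K$.

We will show that, conditionally on the earlier batches, with probability at least $1-\beta/K$,
$$
\Delta_{p_i}(\mathbb Q_i)\le\tfrac12\Delta_{p_{i-1}}(\mathbb Q_{i-1}). \tag{17}
$$
Fix $i$, and abbreviate $\mathbb Q=\mathbb Q_{i-1}$, $p=p_i$, $\Delta=\Delta_p(\mathbb Q)$ and $\Delta^-=\Delta_{p_{i-1}}(\mathbb Q)\ge\Delta$. For a word $w$, write
$$
G_w=\mathbb P'z_w,\qquad d_w=\Delta-(G_w-p|w|)\ge0,\qquad Y_w=\Delta+p|w|+d_w .
$$

*Step 3: brackets control the variance.* We have $z_{[w]}=z_w/2+\log\cosh(z_w/2)$. By concavity, $\tanh u\ge(2u/H)\tanh1$ on $[0,H/2]$. Integration gives $\log\cosh(z/2)\ge z^2/(6H)$ for $|z|\le H$. Hence, for nonempty $w$,
$$
\frac{G_w}{2}+\frac{\mathbb P'z_w^2}{6H}\le G_{[w]}\le\Delta+p(|w|+2)\le\Delta+3p|w| .
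$$
Substituting $G_w=\Delta+p|w|-d_w$ yields
$$
\mathbb P'z_w^2\le15HY_w. \tag{18}
$$

*Step 4: the price increase controls the length.* Since $\Delta\ge0$ and $p\le2\kappa$,
$$
\Delta^-\ge G_w-p_{i-1}|w|=\Delta-d_w+\frac{\kappa|w|}{K}\ge-d_w+\frac{p|w|}{2K}.
$$
Thus $p|w|\le2K(\Delta^-+d_w)$, and
$$
Y_w\le3K(\Delta^-+d_w). \tag{19}
$$

*Step 5: contraction.* Let $\widehat G_w$ be the batch average of $z_w$. Apply Bernstein's inequality with $b=2H$ and $u=|w|\ell'$ to every nonempty word. The total failure probability is at most
$$
2\sum_{k\ge1}(2J+2)^ke^{-k\ell'}=2\sum_{k\ge1}\Big(\frac{\beta}{4K}\Big)^k\le\frac\beta K .
$$
Outside this event, use (18), $|w|\le Y_w/\kappa$, the value of $N_1$, and then (19):
$$
|\widehat G_w-G_w|\le\frac{\sqrt{30}\,Y_w}{90K}+\frac{4Y_w}{3\cdot8100K^2}\le\frac{Y_w}{15K}\le\frac{\Delta^-+d_w}{5}.
$$
The final bound also holds for the empty word. Comparing $\hat w$ with a word for which $d_w=0$ gives
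$$
d_{\hat w}\le\frac{2\Delta^-+d_{\hat w}}{5},
$$
so $d_{\hat w}\le\Delta^-/2$. Together with (16), this proves (17).

*Step 6: the output passes its tests.* With probability at least $1-\beta$, (17) holds in every round. Then $\Delta_{2\kappa}(\widehat{\mathbb Q})\le2^{-K}H\le\kappa$. Consequently every single letter has gain at most $3\kappa$ at $\widehat{\mathbb Q}$.

Suppose that some $\psi\in\Phi(\widehat{\mathbb Q})$ violates (7). Choose its letter with the sign of $\mathbb P'\psi-\widehat{\mathbb Q}\psi$. We have $e^u\le1+u+u^2$ for $|u|\le1$, $\log(1-\kappa)\ge-2\kappa$, and $\theta q\le\eta/2$. The gain of this letter therefore exceeds
$$
\theta(\eta q+\eta^2)-\theta^2q^2-2\kappa\ge\theta\Big(\frac{\eta q}{2}+\eta^2\Big)-2\kappa\ge\frac{\eta^2}{4}-2\kappa=3\kappa .
$$
This is a contradiction. ∎

### B.5. Proof of Theorem 2

Set
$$
\eta=\frac\epsilon2=\frac{C_0}{200}\sqrt{\frac{m\ell\log^5(2N)}{N}} .
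$$
We have $\eta\le1/100$. For sufficiently large $C_0$, it follows that $m\le N$ and $\eta\ge N^{-1/2}$.

Let $\mathcal S\subset\mathcal B$ be a net of radius $R/\sqrt N$ with $|\mathcal S|\le(3\sqrt N)^m$. Given $\xi\sim\mathbb P$, project it onto $\mathcal B$ and round the result to a nearest point $\zeta\in\mathcal S$, with a fixed rule for ties. Let $\mathbb P'$ be the distribution of $\zeta$. Then
$$
\|\xi-\zeta\|\le2R/\sqrt N\le2R\epsilon .
$$
So $(\xi,\zeta)$ is admissible, $|\mathbb E\zeta|\le2R\epsilon$, and $\|\zeta\|\le\rho/2+2R\epsilon$. Applying the same map to the data gives $N$ iid observations from $\mathbb P'$.

For a distribution $\mathbb Q$ on $\mathcal S$, let $e_{\mathbb Q}$ be a unit vector in the direction of its mean, chosen arbitrarily if the mean is zero. Put
$$
\psi_{\mathbb Q}(\zeta)=\tfrac12\big(1+e_{\mathbb Q}^\top\zeta/R\big).
$$
Let $\Phi(\mathbb Q)$ consist of the tests
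$$
\Psi(V^{\mathbb Q^\circ})\cup\Psi(U^{\mathbb Q^\circ})\cup\{\psi_0,\psi_{\mathbb Q}\} \tag{20}
$$
and their squares. This list has at most $J$ entries. It depends only on $\mathbb Q$ and known quantities.

The parameters of Proposition 1 satisfy $H=O(m\log(2N))$, $K=O(\log(2N))$ and $\ell'=O(\ell\log(2N))$. Therefore
$$
KN_1=O\big(m\ell\log^5(2N)/\eta^2\big),
$$
which is at most $N$ when the universal constant $C_0$ is large enough. Let $\widehat{\mathbb Q}$ be the output of that proposition, and set $\mathbb B=\widehat{\mathbb Q}^\circ$. By Lemma 1(a), with probability at least $1-\beta$, the distributions $\mathbb P'$ and $\widehat{\mathbb Q}$ agree on all tests in (20) for $\mathbb Q=\widehat{\mathbb Q}$.

Condition on such a sample. Let $\hat\zeta\sim\widehat{\mathbb Q}$ and $\hat\xi=\hat\zeta-\mathbb E\hat\zeta$, so that $\hat\xi\sim\mathbb B$. Agreement on $\psi_{\widehat{\mathbb Q}}$ gives
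$$
|\mathbb E\hat\zeta|\le|\mathbb E\zeta|+2R(\epsilon+\epsilon^2)\le6R\epsilon .
$$
Lemma 1(b) gives $\|\hat\xi\|\le\|\hat\zeta\|\le\rho/2+3R\epsilon\le0.6\rho$. Thus $(\hat\xi,\hat\zeta)$ is admissible.

Agreement on $\Psi(U^{\mathbb B})$ and Lemma 3(b) give
$$
\operatorname{cost}(\pi^{\mathbb B})\le\Gamma(\mathbb B)+\delta .
$$
Agreement on $\Psi(V^{\mathbb B})$ allows us to apply Lemma 3(a) with the model as the first distribution and $\mathbb P$ as the second. This gives $\min F_{\mathbb B}\le V^*+\lambda W+\delta$. The calculation in (15) then yields $\Gamma(\mathbb B)\le V^*+2\lambda W+\delta$. ∎

### B.6. Proof of Theorem 3

Let $\mathcal X=[-3T,3T]$, $f_0=0$, and
$$
f_t(x,y,\xi)=|y-x+e^\top\xi|\quad(t<T),\qquad f_T(x,y,\xi)=|x-e^\top\xi| .
$$
An initial stock must cover $T$ demands. Later corrections and the final imbalance have unit cost. By the triangle inequality, every policy pays at least $|x_0-\sum_te^\top\xi_t|$.

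Let $\mathbb A$ be any distribution on the unit ball, and put $\nu=e^\top\mathbb E_{\mathbb A}\xi$. Define $\overline F$ using the mean of $\mathbb A$ and $\rho=2$. We claim that
$$
|x-T\nu|\le F_{\mathbb A}(x)\le\overline F(x)\le|x-T\nu|+2\sqrt T. \tag{21}
$$
The first inequality follows from Jensen's inequality. The second holds because $\mathbb A$ belongs to the ambiguity set.

For the third, put $b=2\sqrt T$. Let $h(y)=y^2/(2b)+b/2$ for $|y|\le b$, and $h(y)=|y|$ otherwise. Then $|y|\le h(y)\le|y|+b/2$. If $\bar y$ is the projection of $y$ onto $[-b,b]$, then $h(y)=|y-\bar y|+h(\bar y)$. Since $h'$ is $1/b$-Lipschitz,
$$
\mathbb Eh(y-Z)\le h(y)+2/b\qquad\text{whenever }\mathbb EZ=0,\ \mathbb EZ^2\le4. \tag{22}
$$
We show by backward induction that, for $t\le T-1$,
$$
\overline V_t(x)\le h\big(x-(T-t)\nu\big)+2(T-t)/b .
$$
For $t=T-1$, this follows from $|y|\le h(y)$ and (22). Suppose that it holds at some $t\ge1$. In stage $t$, put $y=x-e^\top\xi-(T-t)\nu$ and choose $x_t=(T-t)\nu+\bar y\in\mathcal X$. This gives $(\mathcal T_t\overline V_t)(x,\xi)\le h(y)+2(T-t)/b$, and (22) gives the bound at $t-1$.

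Since $b/2+2T/b=2\sqrt T$, (21) follows. In particular, $0\le V^*\le V_{\rm DRO}\le2\sqrt T$.

(a) Let $\mathbb A_0,\mathbb A_1\in\mathcal I$ have means differing by $\tau e$. Put $\theta=1/(3\sqrt N)$ and
$$
\mathbb P_\pm=\frac{1\mp\theta}{2}\mathbb A_0+\frac{1\pm\theta}{2}\mathbb A_1\in\mathcal I .
$$
By data processing,
$$
\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2=\frac1{3N}.
$$
The corresponding targets $T\nu_\pm$ differ by $\tau T/(3\sqrt N)$. The two events $\{|x_0-T\nu_\pm|<\tau T/(6\sqrt N)\}$ are therefore disjoint. By Pinsker's inequality, at least one of them fails with probability at least $1/4$ under its own distribution. The first inequality in (21) completes the argument.

(b) Put $a=Te^\top\mu$ and $\hat a=Te^\top\bar\xi$. Compare the HO objective at its minimizer $x$ with its value at $\hat a$. Applying (21) to both $\mathbb P_0$ and $\mathbb P$ gives
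$$
(1-\lambda)|x-\hat a|+\lambda|x-a|\le\lambda|\hat a-a|+2\sqrt T .
$$
The triangle inequality yields $(1-2\lambda)|x-\hat a|\le2\sqrt T$, so $|x-\hat a|\le4\sqrt T$. Hence $F(x)\ge|x-a|\ge|\hat a-a|-4\sqrt T$. ∎

### B.7. Proof of Proposition 2

We use Assouad's method. Let $\mathcal X=[0,1]^n$ and
$$
f_0(x)=\frac1{2n}\sum_jx_j,\qquad f_1(x,y,\xi)=\max_j(|\xi_j|-x_j)_+ ,
$$
where subscripts $j$ denote coordinates. Then $V^*\ge0$ and $V_{\rm DRO}\le\overline F(0)\le2$, so $W\le2$.

Put $\theta=\frac14\sqrt{n/N}$. For $s\in\{-1,1\}^n$, let $\mathbb P_s$ split the mass $(1+\theta s_j)/(2n)$ equally between the $j$th unit vector and its negative, for each $j$. Place the remaining mass, which is at least $(1-\theta)/2$, at the origin. These distributions satisfy Assumption 2 with the stated parameters. Under $\mathbb P_s$,
$$
F(x)-V^*=\frac{\theta}{2n}\sum_j\Big|x_j-\frac{1+s_j}{2}\Big|\in[0,\theta/2].
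$$

If $s$ and $s'$ differ in one coordinate, bounding relative entropy by the chi-square divergence gives
$$
\mathrm{KL}(\mathbb P_s\|\mathbb P_{s'})\le\frac{(\theta/n)^2}{(1-\theta)/(2n)}+\frac{(\theta/n)^2}{(1-\theta)/2}\le\frac{16\theta^2}{3n}=\frac1{3N}.
$$
By Pinsker's inequality, each absolute value in the sum has expectation at least $1/4$ when $s$ is uniformly distributed. Hence some $s$ gives expected regret at least $\theta/8$. Since the regret is at most $\theta/2$, it is at least $\theta/16=\frac1{64}\sqrt{n/N}$ with probability at least $1/8$. ∎
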